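# Multicommodity Production Planning: How Often Can an Optimal Response Reverse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qualitative analysis of convex-cost multicommodity production planning identifies the activities that respond monotonically to a parameter. We ask how often the other activities can change direction. We assume piecewise linear convex costs with a bounded number of pieces, and vary the parameter of one activity in an $n$-period plan. For two products that interact only through aggregate production and sales, or only through aggregate inventory, there is an optimal response with $O(n^5)$ linear pieces, and hence $O(n^5)$ reversals. For two products with both kinds of interaction, or three products with any one aggregate cost, $2^{\Omega(n)}$ reversals can be unavoidable. Between these cases, suppose two products have aggregate production and sales costs throughout but aggregate inventory costs in only $q$ periods. For fixed $q$, the worst-case number of pieces then lies between $\Omega(n^{2q+3})$ and $O(n^{5q+5})$.

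*Keywords:* dynamic production planning; qualitative analysis; parametric network flows; breakpoints

## 1. Introduction

This paper concerns the optimal production, sales, and inventory schedules of $\kappa$ products over $n$ periods, when convex costs are charged on each activity and on totals across products. We study how irregularly such a schedule can respond as one parameter moves steadily in one direction.

Ciurria-Infosino et al. (2015) reduce this problem to a single-commodity flow problem on a *rolodex graph*. They determine which pairs of activities are *conformal*, that is, substitutes or complements. For these pairs the direction of the response is known without computation. In a long horizon, however, most pairs are typically not conformal, and the theory leaves their directions open.

Consider, for instance, a plant that makes two products on one line. Suppose the committed output of product 1 in the first period is gradually raised. Its optimal output in a much later period may rise, then fall, then rise again. How many times can this happen? Does it matter whether the products also share a warehouse? Does a third product change the answer?

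For piecewise linear costs with a bounded number of pieces, we determine for every $\kappa$ and every combination of aggregate costs whether the worst case is polynomial or exponential in $n$. Two products sharing a line have an optimal response with $O(n^5)$ pieces. So do two products sharing a warehouse. If they share both, or if three products share either, exponentially many reversals are possible. When two products share a line, the degree of the polynomial grows linearly with the number of periods in which they also share storage. We do not determine the exact degrees.

The upper bounds are the main contribution. To prove them, we record the effect of each augmentation on a cross section of the network as one of seven ordered letters. Passing to the next cross section can create many new alternations between low and high letters only if there are many alternations across a wider gap. The alphabet is finite, so this recursion stops after three rounds.

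Monotone responses in single-product planning go back to Veinott (1964), and the network theory is due to Granot and Veinott (1985). On series-parallel networks, minimum-cost flows can be built greedily (Bein et al. 1985), so the response has linearly many pieces. On general networks, the examples of Zadeh (1973) give exponentially many; see also Carstensen (1983) and Ruhe (1988). Disser and Skutella (2019) simplify these examples and prove that it is NP-hard to decide whether a parametric flow ever uses a given arc. Our lower bounds adapt their counting gadget: we let it fold several times and lay it out on three inventories.

Klimm and Warode (2022) compute parametric flows with piecewise quadratic costs in time polynomial in the output size. Girard (2026) computes exact piecewise linear value functions for one and for two storage units. We know of no earlier polynomial bound on the size of the response in the coupled two-product models considered here. Their graphs are in general neither series-parallel nor planar.

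The paper is organized as follows. In §2 we state the model and define response curves. In §3 we allow all aggregate costs, and in §4 only some of them. Section 5 summarizes the results. The proofs are given in the appendix.

## 2. Production Planning with Piecewise Linear Convex Costs

### 2.1. Formulation

Let $p_i^k$, $s_i^k$, and $h_i^k$ be the production, sales, and closing inventory of product $k$ in period $i$. A *schedule* $x$ satisfies
$$h_i^k=h_{i-1}^k+p_i^k-s_i^k,\qquad h_0^k=h_n^k=0,\qquad 1\le i\le n,\quad 1\le k\le\kappa .$$
The sums over all products are the *aggregate* activities $p_i^K$, $s_i^K$, and $h_i^K$. The other activities are *primitive*.

The cost of a schedule is $\sum_a f_a(x_a)$, summed over all activities. Each $f_a$ is convex, has at most $m\ge1$ linear pieces on a nonempty closed interval, and equals $+\infty$ elsewhere. The case $m=1$ is that of linear costs with lower and upper bounds, which may coincide.

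Following Ciurria-Infosino et al. (2015), we index a model by the aggregate costs that it allows. Thus $\mathcal R_{ps}$ allows costs on aggregate production and sales, while aggregate inventory has zero cost and is unconstrained. A linear aggregate cost without bounds can always be moved to the primitive activities.

### 2.2. Response Curves and Reversals

Let $b$ be a primitive activity, or an aggregate activity on which the model allows a cost. Define
$$\Phi_b(\xi)=\min\Big\{\sum_{a\ne b}f_a(x_a):\ x\text{ is a schedule},\ x_b=\xi\Big\}.$$
We assume that $\Phi_b$ is finite somewhere and never $-\infty$. It is then convex and piecewise linear. Let $\beta_b$ be its number of maximal linear pieces.

A *response curve* of $b$ is a continuous, piecewise linear choice $x(\xi)$ of minimizers on the domain of $\Phi_b$. A *reversal* of activity $a$ is a sign change in the sequence of nonzero slopes of $x_a(\cdot)$.

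We can choose minimizers at the breakpoints of $\Phi_b$, interpolate between them, and follow a ray of minimizers in each unbounded direction. This gives a response curve with at most $\beta_b+1$ pieces, along which no activity reverses more than $\beta_b$ times. Conversely, if the minimizers are unique, the curve is affine on each piece of $\Phi_b$. In that case $\beta_b$ is at least the number of pieces of the curve.

One curve serves for every parameter of $b$. If $b$ has cost $f_b(\cdot,\theta)$ and $\xi(\theta)$ minimizes $\Phi_b+f_b(\cdot,\theta)$, then $x(\xi(\theta))$ is optimal. When $f_b$ is submodular and these sets of minimizers are nonempty and compact, the least minimizer is nondecreasing in $\theta$. So $\beta_b$ also bounds the reversals caused by changing a unit cost, a capacity, or a commitment.

For $\kappa=1$, all pairs of activities are conformal. No reversal is needed, and $\beta_b=O(mn)$. Below, $C$ denotes an absolute constant that may change from one occurrence to the next.

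## 3. Reversals: All Nonlinear Aggregate Costs

When all aggregate costs are allowed, two products already give exponential behavior. Aggregate inventory together with one other aggregate is enough.

**Theorem 1 (Exponentially Many Reversals with Two Products).** *Let $\kappa=2$, $n\ge5$, and $d=\lfloor (n-2)/3\rfloor$. Each of $\mathcal R_{ph}$, $\mathcal R_{sh}$, and $\mathcal R_{psh}$ has an instance with $m=1$ and nonnegative activities in which a first-period activity has a unique response curve, and another activity reverses $2^d-1$ times along it.*

**Example 1 (A Weekly Plan).** In the instance for $\mathcal R_{ph}$, all sales are fixed. With $n=52$, raising the first week's output of product 1 makes its optimal output in week 50 reverse 65,535 times. The ripple theorem of Granot and Veinott (1985) still applies, so the later output never moves faster than the first. The bounds and unit costs in this family grow exponentially with $n$.

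## 4. Reversals with Some Nonlinear Aggregate Costs

### 4.1. Aggregate Production and Sales Costs

Suppose that two products share production resources and a market but are stored separately.

**Theorem 2 (Polynomial Response in $\mathcal R_p$, $\mathcal R_s$, and $\mathcal R_{ps}$).** *For $\kappa=2$, every instance of these models satisfies $\beta_b\le Cm^{17}n^5$ for every $b$. Each model has instances with $m=2$ and a unique response curve with $\Omega(n^3)$ pieces, along which one activity reverses $\Omega(n^2)$ times.*

The bound does not depend on the magnitudes of the data. The contrast with Theorem 1 is not apparent from conformality, whose characterizations for $\mathcal R_{ps}$ and $\mathcal R_{psh}$ have nearly the same form (Ciurria-Infosino et al. 2015, Theorems 1 and 6).

### 4.2. Aggregate Inventory Costs

Shared storage alone is also polynomial. The proof uses the same networks as Theorem 2, with inventories represented by node potentials instead of flows.

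**Theorem 3 (Polynomial Response in $\mathcal R_h$).** *For $\kappa=2$, every instance of $\mathcal R_h$ satisfies $\beta_b\le Cm^{17}n^5$ for every $b$. There are instances with $m=2$ and $\beta_b=\Omega(n^3)$.*

### 4.3. Aggregate Inventory Costs in a Few Periods

A limit on total stock may apply only occasionally, for example at the end of each fiscal year. The next result interpolates between Theorems 1 and 2.

**Theorem 4 (Growth with the Number of Shared-Storage Periods).** *Let $\kappa=2$ and $0\le q<n$. Allow aggregate production and sales costs in all periods, and aggregate inventory costs in only $q$ periods.*

*(i) For every $b$,*
$$\beta_b\le\left(Cm^{17}\Big(\frac n{q+1}\Big)^5\right)^{q+1}.$$

*(ii) If $t=\lfloor (n-1)/(6q+7)\rfloor\ge1$, there is such an instance with $m=2$ and no aggregate sales costs that has a unique response curve with $t(2t)^{2q+2}$ pieces. Along it, one production level reverses $(2t)^{2q+2}-1$ times.*

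For fixed $m\ge2$ and $n\ge8$, the logarithm of the worst-case $\beta_b$ is therefore
$$\Theta\Big((q+1)\log\frac{2n}{q+1}\Big),$$
uniformly in $q$. (When $t=0$, apply (ii) with $\lfloor (n-8)/6\rfloor$ in place of $q$.) In particular, the worst case is polynomial in $n$ exactly when $q$ stays bounded.

### 4.4. Three or More Products

A third product can play the role that aggregate inventory plays in Theorem 1.

**Theorem 5 (Exponentially Many Reversals with Three Products).** *For $\kappa\ge3$ and $n\ge5$, the conclusion of Theorem 1 holds in each of $\mathcal R_p$, $\mathcal R_s$, and $\mathcal R_h$, and hence in all seven models.*

### 4.5. Applications

Let $V_i(h^1,h^2)$ be the minimum cost of periods $i+1,\dots,n$ given the opening inventories. We assume that it is finite somewhere and never $-\infty$.

**Corollary 1 (Size of the Cost-to-Go Function).** *In the two-product models of Theorems 2 and 3, each $V_i$ has at most $Cm^{16}n^5$ maximal regions on which it is affine.*

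The bounds also let a planner settle, for given data, the cases that conformality leaves open.

**Corollary 2 (Testing Monotonicity for Given Data).** *In the models of Theorems 2 and 3, or of Theorem 4 with $q$ fixed, suppose that the data are rational and the primitive activities are bounded. In polynomial time one can compute a response curve of $b$, and decide whether a given activity is nondecreasing along some response curve of $b$.*

## 5. Summary and Discussion

Table 1 collects the results.

**Table 1. Worst-case number of pieces $\beta_b$ for fixed $m\ge2$**

| Aggregate costs | $\kappa=1$ | $\kappa=2$ | $\kappa\ge3$ |
|---|---|---|---|
| $p$, $s$, or $ps$ | $O(n)$ | $\Omega(n^3)$ and $O(n^5)$ | $2^{\Omega(n)}$ |
| $h$ | $O(n)$ | $\Omega(n^3)$ and $O(n^5)$ | $2^{\Omega(n)}$ |
| $ph$, $sh$, or $psh$ | $O(n)$ | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |

In the polynomial cases, the entire response to a parameter can be tabulated efficiently, even where its direction cannot be predicted in advance. In the other cases, a list of the turning points of a single activity can be exponentially long.

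Two questions remain. The exact exponent in Theorems 2 and 3 lies between 3 and 5. Also, our argument uses the fact that flows and prices move one at a time, so it does not cover piecewise quadratic costs.

## Appendix

### A.1. Networks and Regimes

A *staircase* is the graph of the subdifferential of a proper polyhedral convex function on $\mathbb R$. The heights of its horizontal segments are its *slopes*. The abscissas of its vertical segments are its *kinks*.

A *network* is a connected directed graph with some nodes designated as *terminals*, and with a staircase of at most $\mu$ segments on each arc. It is *generic* if the slopes of all its arcs together are linearly independent over $\mathbb Q$, and the same holds for the kinks.

A *state* consists of flows $x_e$, conserved at every nonterminal node, and potentials $\pi$, taken up to an additive constant. We require $(x_e,\tau_e)$ to lie on the staircase of $e$, where $\tau_e=\pi(\text{tail})-\pi(\text{head})$ is the *tension*. These are the optimality conditions for a minimum-cost flow with given terminal supplies.

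An arc is *tight* if $(x_e,\tau_e)$ is interior to a horizontal segment, and *slack* if it is interior to a vertical segment. Otherwise it is *at a corner*. Its *status* is the open segment or corner containing the point, so it has fewer than $2\mu$ statuses. A *regime* is a list of statuses, one for each arc, that occurs in some state. The states with a given regime form a convex set. Let $\operatorname{reg}(G)$ be the number of regimes of $G$.

The first lemma is the usual description of the successive shortest path method in the language of monotone networks (Minty 1960). We prove the form that we need.

**Lemma 1.** *Consider a network with two terminals, a source and a sink, and possibly with fixed supplies at other nodes. Suppose that in every state:*

*(G1) the arcs that are tight or at a corner contain no cycle;*

*(G2) every nonempty set of nonterminal nodes is joined to its complement by a tight arc.*

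*Then the states, if any, form a polygonal line on which two kinds of open segments alternate.*

- *In a* flow step, *the tight arcs form a spanning tree, potentials are fixed, and flow increases along the tree path from source to sink.*
- *In a* price step, *the tight arcs form two trees, flows are fixed, and the potentials in the source's tree rise together relative to those in the sink's tree.*

*Consecutive steps meet in a state with exactly one arc at a corner. Each step and each meeting state has its own regime.*

**Proof.** By (G1) and (G2), there are two possibilities. Either the tight arcs form a spanning tree and no arc is at a corner, or they form two trees separating the terminals and at most one arc is at a corner. Such an arc joins the two trees. Thus the states of a regime without a corner form a flow step or a price step, and a regime with a corner has a single state.

Let $\sigma$ be the supply at the source plus the potential difference from source to sink. It increases along each step. At a corner state, we may change the flow along the path through the corner arc, or shift the potentials of the source's tree. These moves take that arc into its two adjacent segments. One increases $\sigma$ and the other decreases it. Finite endpoints of steps are corner states, and there are finitely many regimes. So every state lies on a polygonal line on which $\sigma$ takes all real values.

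It remains to show that $\sigma$ determines the state. For two states, conservation gives
$$\sum_e\Delta x_e\,\Delta\tau_e=\Delta(\text{supply})\,\Delta(\text{potential difference}),$$
and every term on the left is nonnegative. If $\Delta\sigma=0$, both factors on the right and all terms on the left vanish. Then $\Delta x$ is a circulation on arcs whose tensions are slopes, so it is zero by (G1). Tight arcs therefore keep their tensions, and (G2) shows that the potentials agree. ∎

A generic network without additional supplies satisfies (G1) and (G2). A violation would make a nonempty signed sum of slopes, or of kinks, equal to zero.

### A.2. Three-Rail Networks

Consider networks with terminals $0,1,2$. Write $u_k=\pi(k)-\pi(0)$, and let $y_k$ be the net flow entering the network at terminal $k$. Thus $y_0+y_1+y_2=0$. Put $u=(u_1,u_2)$ and $y=(y_1,y_2)$. We add two kinds of *layers*.

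- A *star* is a new nonterminal node, its *center*, joined by three *arms* to the terminals.
- A *series layer on rail $k$* is a new node joined by an arc to terminal $k$. The new node replaces the old one as terminal $k$.

A *three-rail network* starts with a star and continues with any sequence of layers. Define
$$\varphi_{-2}=u_2,\qquad \varphi_{-1}=y_2,\qquad \varphi_0=u_2-u_1,\qquad \varphi_1=-y_1,\qquad \varphi_2=-u_1 .$$
This ordering was suggested by the alternation of boundary edges and spikes in planar resistor networks (Curtis et al. 1998, Lam and Pylyavskyy 2015). We use no results from that theory.

A *level* is a pair $(j,c)$, representing the equation $\varphi_j=c$. It is *generic for $G$* if $c$ is not a rational combination of the slopes of $G$ when $j$ is even, or of its kinks when $j$ is odd.

We associate at most $3\mu^2$ levels with each layer other than a series layer on rail 0.

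- For a series layer on rail 2 (respectively, rail 1), take the values of $\varphi_{-1}$ (respectively, $\varphi_1$) that put the flow of its arc at a kink.
- For a star, choose two arms and a slope of each. Giving the arms these tensions fixes one of $\varphi_{-2},\varphi_0,\varphi_2$. Take all the resulting levels.

**Lemma 2.** *Let $G$ be a generic three-rail network obtained from a three-rail network $G_0$ by adding $r\ge0$ layers, none of them a series layer on rail 0. Put $\Lambda=3\mu^2r$. If $(j^*,c^*)$ is generic for $G$, then at most $C(1+\Lambda)^4\operatorname{reg}(G_0)$ regimes of $G$ contain a state with $\varphi_{j^*}=c^*$.*

**Proof.** *Step 1: The states on the level form a line.* We turn $G$ into a two-terminal network.

- For $j^*=-2$, merge terminals 0 and 2 into the sink, and let terminal 1 be the source.
- For $j^*=-1$, give terminal 2 the fixed supply $c^*$, and use source 1 and sink 0.
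- For $j^*=0$, merge terminals 1 and 2 into the source, and use sink 0.

The other two cases are symmetric. When terminals are merged, we shift the incident staircases by the prescribed potential difference. Genericity of $G$ and of $c^*$ gives (G1) and (G2), so Lemma 1 applies. In every case, terminal 0 belongs to the sink.

*Step 2: Letters.* Let $G_i$ be $G_0$ with the first $i$ added layers. All the $G_i$ have the same terminal 0. Assign to each step a letter describing how it moves the vectors $u$ and $y$ of $G_i$.

| Letter | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|
| Vector | $y$ | $u$ | $y$ | $u$ | $y$ | $u$ | $y$ |
| Direction | $(1,-1)$ | $(1,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(0,1)$ | $(-1,1)$ |

A step that moves neither vector is *blank*. The list is complete. In a price step terminal 0 does not rise, so $u$ moves in a direction in $\{0,1\}^2$. A flow step uses a simple path that can meet terminal 0 only at its end. Hence each $y_k$ changes at rate $0$ or $\pm1$, and $y_1+y_2$ changes at rate $0$ or $1$.

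Inspection of the table gives:

(P) $\varphi_j$ increases only on letters at least $j+2$, and decreases only on letters at most $j-2$.

By the choice of source and sink, every letter at $G_r=G$ lies in $\{j^*-1,j^*,j^*+1\}$.

*Step 3: Passing through one layer.* Say that a level $(j,c)$ of added layer $i$ *covers* a step if $\varphi_j$, evaluated in $G_{i-1}$, equals $c$ throughout the step. We claim:

(a) A step covered by no level of layer $i$ has the same letter, or blank, at $G_{i-1}$ as at $G_i$.

(b) A step covered by $(j,c)$ is blank at $G_{i-1}$ or has a letter in $\{j-1,j,j+1\}$ there.

For (a), a series arc is tight in an uncovered step, so it transmits changes of flow and of potential unchanged. A star has at most one tight arm in an uncovered step, so no augmenting path crosses its center. A star also leaves the terminals unchanged.

For (b), assume by symmetry that $j\le0$. Letters that move $\varphi_j$ are impossible. The remaining letters to exclude are as follows.

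- *Letter 2 when $j=-1$.* The series arc on rail 2 is slack. The source's tree avoids terminal 0, so it can reach terminal 2 of $G_{i-1}$ only through terminal 1. Thus $u_2$ cannot rise alone.
- *Letters $\pm3$ when $j=0$.* These give a tight path within $G_{i-1}$ between terminals 1 and 2. Then $c$ is a signed sum of slopes of $G_{i-1}$. It is also a signed sum of two slopes of the new star, contrary to genericity.
- *Letters 1 and 3 when $j=-2$.* The augmenting path leaves terminal 2 of $G_{i-1}$ along an arc of $G_{i-1}$. Following it to the sink expresses $u_2=c$ as a signed sum of slopes, possibly together with $\pm c^*$. The sum includes a slope of $G_{i-1}$, which again contradicts genericity.

*Step 4: Counting alternations.* For integers $l$ and $w\ge4$, call a letter *low* if it is at most $l$, and *high* if it is at least $l+w$. Let $\operatorname{alt}_i(l,w)$ be the greatest length of a subsequence of steps whose letters at $G_i$ alternate between low and high, starting with either. Put
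$$A_w=\max\{1,\ \max_{i,l}\operatorname{alt}_i(l,w)\}.$$
By Step 2, $A_7=1$ and $\operatorname{alt}_r(l,w)\le1$.

Take a longest alternating subsequence at $G_{i-1}$. Suppose a level $(j,c)$ of layer $i$ covers $N\ge2$ of its low terms. By (b), $j-1\le l$.

Each of the $N-1$ gaps between these terms contains a high term. Its letter is at least $l+4\ge j+3$, so by (b) it is not covered by $(j,c)$. Thus $\varphi_j$ leaves the value $c$ and returns to it within the gap. It must decrease somewhere in the gap. By (P), the gap therefore also contains a letter at most $j-2\le l-1$.

Choose such a letter from the first gap, a high letter from the second, and so on. This gives an alternating subsequence for the pair $(l-1,w+1)$. Hence $N\le1+A_{w+1}$. The same bound holds, symmetrically, for covered high terms.

Deleting one term shortens the longest alternating subsequence by at most two. Delete all covered terms and apply (a) to obtain
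$$\operatorname{alt}_{i-1}(l,w)\le\operatorname{alt}_i(l,w)+4\cdot3\mu^2(1+A_{w+1}).$$
Summing over the layers gives
$$A_w\le1+4\Lambda(1+A_{w+1}),\qquad w=4,5,6.$$
Consequently $A_4\le C(1+\Lambda)^3$.

*Step 5: Counting regimes.* By (P), each $\varphi_j$ of each $G_i$ has at most $A_4$ monotone runs. So it arrives at any given value at most $A_4$ times, and departs from it at most $A_4$ times.

Suppose an added arc changes from slack to tight. This happens at the end of a price step. If it is a series arc, the next step moves its flow away from a kink, which is a departure from a level of its layer. If it is an arm, another arm of the same star was already tight by (G2). The potential difference between the two corresponding terminals has then just arrived at a level of the star.

There are thus at most $\Lambda A_4$ such changes. There are at most $\Lambda A_4+3r$ changes of added arcs from tight to slack. The line therefore splits into at most $C(1+\Lambda)^4$ intervals and points on which all added arcs have fixed statuses. Each contains at most $\operatorname{reg}(G_0)$ regimes. ∎

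**Lemma 3.** *A generic three-rail network $G$ with at most $T$ layers, at most $q$ of which are series layers on rail 0, satisfies*
$$\operatorname{reg}(G)\le\left(C\mu^{16}\Big(\frac{T+q}{q+1}\Big)^5\right)^{q+1}.$$

**Proof.** First use the setting of Lemma 2. Suppose that a regime of $G_{i-1}$ contains no state on any level of layer $i$. We show that it extends to at most one regime of $G_i$.

For a series layer, the flow on the new arc ranges over an interval containing no kink. This fixes its status.

For a star, at most one arm has a tension equal to a slope. By genericity, the three flows are not all kinks. Hence one arm is tight and two are slack. Move $u$ along a segment that avoids the star's levels, and move the center's potential so that the tight arm keeps its tension. The three statuses are preserved. By convexity of the regime, it therefore suffices to compare two states of the star with the same $u$.

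For these two states, $\sum\Delta x_e\Delta\tau_e=0$ over the arms, so each term vanishes. If the center's potentials differed, all three tensions would differ and no flow would change. That is impossible for the tight arm. So the tensions agree, and hence so do the statuses.

Every other regime of $G_{i-1}$ has at most $(2\mu)^3$ extensions. The levels of layer $i$ are generic for $G_{i-1}$, so Lemma 2 gives
$$\operatorname{reg}(G_i)\le\operatorname{reg}(G_{i-1})+(2\mu)^3\cdot3\mu^2\cdot C(1+\Lambda)^4\operatorname{reg}(G_0).$$
It follows that $\operatorname{reg}(G_r)\le C\mu^{13}(r+1)^5\operatorname{reg}(G_0)$.

In general, the initial star has at most $(2\mu)^3$ regimes, and each series layer on rail 0 multiplies the count by at most $2\mu$. The other layers form $q+1$ possibly empty runs, with lengths $r_0,\dots,r_q$ and $\sum_i(r_i+1)\le T+q$. Multiply the bounds for these runs and apply the inequality of arithmetic and geometric means. ∎

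The next lemma lets the varied arc lie anywhere in the network.

**Lemma 4.** *Let $G$ be a generic three-rail network with at least two layers, the last of which is a star, and let $b$ be an arc. Let $G'$ and $G''$ consist of the layers before and after the layer of $b$, with $G''$ read backward. Count one regime for an empty network. With the ends of $b$ as its only terminals, $G-b$ has at most $C\mu(\operatorname{reg}(G')+\operatorname{reg}(G''))$ steps.*

**Proof.** The first and last stars ensure that $G-b$ is connected, so Lemma 1 applies. Since the two kinds of steps alternate, it suffices to count one kind.

*Case 1: $b$ is a series arc.* The networks $G'$ and $G''$ share two nodes, and each contains one end of $b$. An augmenting path passes from one network to the other an odd number of times, and hence exactly once. It follows that each of the three terminal flows of $G'$ and of $G''$ is monotone along the whole line.

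Every flow step, except possibly the last, ends when a tight arc $e$ reaches a corner. Say that $e$ lies in $G'$, and fix the regime of $G'$ during that step. Its tight arcs form a forest and its other flows are constant. Conservation on one side of $e$ in its tree expresses $x_e$ as a constant plus or minus a sum of terminal flows. The three terminal flows add to zero, so this nonconstant sum is plus or minus a single terminal flow.

This expression is monotone along the line, and it has just left the open interval that the regime requires. So that regime of $G'$ never recurs. There are therefore at most $\operatorname{reg}(G')+\operatorname{reg}(G'')+1$ flow steps.

*Case 2: $b$ is an arm.* Take the center as the source, and orient the other two arms away from it. Their flows and tensions never decrease. Their statuses thus divide the line into $O(\mu)$ phases.

Within a phase, all potential differences among the star's three terminals are monotone. Indeed, one terminal is the sink and never rises. If some arm is tight, its terminal rises in every price step. If no arm is tight, no terminal rises.

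Suppose a price step ends when a slack arc $e$ of $G'$ reaches a corner. By (G2), each end of $e$ is joined to a terminal of $G'$ by tight arcs of $G'$. In this regime of $G'$, the tension $\tau_e$ is therefore a constant plus a difference of terminal potentials. As in Case 1, the regime cannot recur within the phase. The same holds for $G''$. So each phase has at most $\operatorname{reg}(G')+\operatorname{reg}(G'')+1$ price steps. ∎

### A.3. Upper Bounds

**Proof of Theorem 4(i) and of the upper bound in Theorem 2.** For $\kappa=2$, the rolodex graph is a three-rail network. Rails 1 and 2 represent the products. Rail 0 represents the aggregate, with its arcs reversed.

Period $i$ contributes a star carrying $p_i^1,p_i^2,p_i^K$ and a star carrying $s_i^1,s_i^2,s_i^K$. If $i<n$, it also contributes series arcs carrying $h_i^1,h_i^2,h_i^K$. Conservation at the centers defines the aggregates, and conservation on the rails gives the inventory equations. Thus schedules are circulations.

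Contract the arc of $h_i^K$ whenever no cost is allowed on it. The result has at most $5n$ layers, at most $q$ of which are series layers on rail 0. It begins and ends with a star.

We next make the data generic. Choose one point in the interior of each of the $\beta_b$ pieces of $\Phi_b$. Any two chosen points satisfy
$$\Phi_b\Big(\frac{\xi+\xi'}2\Big)<\frac{\Phi_b(\xi)+\Phi_b(\xi')}2. \tag{1}$$
At all these points and midpoints, choose optimal flows and dual potentials. Let $M$ exceed the absolute values of all their flows and tensions. Replace each $f_e$ by
$$\tilde f_e(x)=\min_{|z|\le M}\{f_e(z)+M|x-z|\}.$$
This leaves the staircase unchanged in $(-M,M)^2$. The chosen solutions remain optimal and keep their costs, so (1) persists.

The new costs are finite and coercive, with at most $m+2$ pieces. The optimal values are therefore continuous under small changes of the slopes and kinks. Make such a change so that the network is generic and the finitely many inequalities (1) still hold. We may take $\mu=2m+3$.

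Along the line of states of $G-b$, the quantity $\xi$ changes only in flow steps, and $\Phi_b$ is affine on the closure of each. By (1), there are at least $\beta_b$ flow steps. Lemmas 3 and 4 now give Theorem 4(i). Theorem 2 is the case $q=0$. ∎

**Proof of the upper bound in Theorem 3.** Use a single node for rail 0, and represent the inventories in period $i$ by the potentials $(u_1,u_2)=(h_i^1,-h_i^2)$. Production and sales of product $k$ are then, up to sign, the tensions of two consecutive series arcs on rail $k$. Each of $h_i^1$, $h_i^2$, and $h_i^K=u_1-u_2$ is, up to sign, a potential difference between two terminals.

A cost $f$ on such a difference is represented by a star. One arm has tension cost $f$, a second has its tension fixed at zero, and the arm to the remaining terminal has zero cost. A star with all three tensions fixed at zero, placed at each end, enforces $h_0=h_n=0$.

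The planning problem is now to minimize $\sum_ef_e(\tau_e)$ over potentials. The network has $O(n)$ layers and no series layer on rail 0. Its optimal primal-dual pairs are the states for the staircases $\{(x,\tau):x\in\partial f_e(\tau)\}$. Apply the preceding truncation and perturbation to these tension costs. Now $\xi=\tau_b$ changes only in price steps, and Lemmas 3 and 4 with $q=0$ bound their number. ∎

**Proof of Corollary 1.** Read the layers of periods $i+1,\dots,n$ backward. They form a three-rail network with no series layer on rail 0. Up to signs, the argument of $V_i$ is $y$ in the setting of Theorem 2, and $u$ in that of Theorem 3.

Choose a relative interior point of each maximal region on which $V_i$ is affine. These points satisfy the analogue of (1), which survives the passage to generic data as above. The cost is affine on the convex set of states of any one regime, and all these states are optimal. Hence the chosen points have distinct regimes. Apply Lemma 3. ∎

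**Proof of Corollary 2.** The method of Eisner and Severance (1976) finds all breakpoints of $\Phi_b$ by solving $O(\beta_b+1)$ linear programs. The breakpoints are projections of basic solutions, so they have polynomial encoding length. Interpolation gives a response curve.

For the test, form one linear program with a schedule for each breakpoint, including the endpoints of the domain. Require each schedule to be optimal at its breakpoint, and require the given activity to be nondecreasing from one schedule to the next. A suitable response curve supplies a feasible solution. Conversely, interpolating a feasible solution supplies such a curve. ∎

### A.4. Lower Bounds

Consider three accounts whose balances sum to zero, and which start and finish at zero. Each period permits one transfer between two specified accounts. Convex costs may be charged on the transfer and on the closing balances. For $t=1$, the construction below is the counting gadget of Disser and Skutella (2019), with different weights.

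**Lemma 5.** *For integers $t,d\ge1$, there is such a problem with $1+t(3d+1)$ periods in which the first transfer has a unique response curve with $t(2t)^d$ pieces. Along it, a later transfer reverses $(2t)^d-1$ times. Every cost has at most two pieces, and one piece if $t=1$.*

**Proof.** Call the accounts $X,Y,Z$. Period 1 transfers $\xi$ from $Y$ to $X$, giving balances $(\xi,-\xi,0)$.

We define a *fold* with scale $D$ and weight $W$. Let $g$ and $\hat g$ have domain $[0,tD]$ and vanish at zero. On successive intervals of length $D$, let $g$ have slopes $0,2,\dots,2t-2$, and let $\hat g$ have slopes $1,3,\dots,2t-1$. A fold has three stages of $t$ periods each.

1. Transfer a total of $\alpha$ from $X$ to $Z$ at cost $Wg(\alpha)$.
2. Transfer a total of $\gamma$ from $Z$ to $Y$ at cost $W\hat g(\gamma)$. During this stage $X$ holds $\xi-\alpha$. Charge $W\hat g(\xi-\alpha)$ on this balance.
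3. Transfer from $X$ to $Y$ at cost $Wg(\cdot)$, and require $Y$ to finish at zero. The total transferred is therefore $\xi-\gamma$.

Each period of a stage transfers an amount in $[0,D]$ at one of the $t$ slopes. The slopes are distinct, so the cheapest division of a total is unique. The balance charge is spread over the $t$ periods of stage 2 using
$$\hat g(z)=z+2\sum_{i=1}^{t-1}(z-iD)^+,$$
with the domain restriction attached to the first term.

The fold is feasible exactly when $0\le\xi\le2tD$. It leaves balances $(-\eta,0,\eta)$, where $\eta=\alpha-\gamma$. Its cost is
$$W\,[\psi(\alpha)+\psi(\xi-\gamma)],\qquad\text{where }\ \psi(z)=g(z)+\hat g(\xi-z).$$

Filling the cheapest intervals first shows that $\psi$ is minimized at $z^*$, the length of $[0,\xi]\cap([0,D]\cup[2D,3D]\cup\cdots)$. As a function of $\xi$, the minimum has slopes $0,1,\dots,2t-1$. All slopes of $\psi$ are odd integers, so
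$$\psi(z)\ge\psi(z^*)+|z-z^*|. \tag{2}$$
The choice $\alpha=\xi-\gamma=z^*$ gives
$$\eta=2z^*-\xi=\operatorname{dist}(\xi,2D\mathbb Z)\in[0,D]. \tag{3}$$

Now concatenate $d$ folds. After each, exchange the roles of $Y$ and $Z$ and reverse all signs, so that its output $\eta$ is the next input. Give fold $\ell$ the data
$$D_\ell=t(2t)^{d-\ell},\qquad W_\ell=(4t)^{d-\ell+1}.$$
Finish with $t$ transfers in $[0,1]$, at unit costs $0,1,\dots,t-1$, that clear the two remaining balances.

We claim that the optimal cost after fold $\ell$, as a function of its output, has domain $[0,D_\ell]$ and Lipschitz constant less than $W_\ell$. This is clear for $\ell=d$. Assume it for $\ell$.

A total deviation $\varepsilon=|\alpha-z^*|+|\xi-\gamma-z^*|>0$ in fold $\ell$ costs at least $W_\ell\varepsilon$ by (2). It changes $\eta$ by at most $\varepsilon$, so it saves less than that afterward. Hence the choice leading to (3) is uniquely optimal. The optimal cost from fold $\ell$ onward then has domain $[0,2tD_\ell]$ and Lipschitz constant less than
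$$2(2t-1)W_\ell+W_\ell<4tW_\ell .$$
This proves the claim for $\ell-1$.

Composing (3) over all folds, the final output is $\operatorname{dist}(\xi,2t\mathbb Z)$ for $0\le\xi\le t(2t)^d$. It crosses $[0,t]$ exactly $(2t)^d$ times, filling or emptying the closing transfers in order. Each closing transfer thus reverses $(2t)^d-1$ times. The response curve is affine between consecutive integers and changes direction at every integer interior to its domain. ∎

**Proof of Theorem 1, Theorem 4(ii), and the lower bound in Theorem 2.** Fix all sales at zero. Let the accounts initially called $X,Y,Z$ have balances $h^1,h^2,-h^K$.

For a transfer between one product and the third account, fix the other product's production at zero. For a transfer between the products, fix $p_i^K=0$. In both cases the transfer is, up to sign, a primitive production level, and we charge its cost there. This gives an instance of $\mathcal R_{ph}$ with $b=p_1^1$. Idle periods bring its length up to $n$. Exchanging production with negative sales gives an instance of $\mathcal R_{sh}$.

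All feasible activity levels are bounded. Adding a fixed schedule with sufficiently large entries, and translating the costs accordingly, makes them nonnegative. Taking $t=1$ proves Theorem 1.

The only aggregate inventory costs are the zero-balance requirements of the even-numbered folds. The requirement of the last fold can be dropped, since that account is never used again and must finish at zero. Thus $d=2q+2$ folds need only $q$ such periods, and $1+t(6q+7)$ periods in all. This proves Theorem 4(ii). The case $q=0$ and its version for sales give the lower bound in Theorem 2. ∎

**Proof of the lower bound in Theorem 3.** Take the untranslated instance with $q=0$. It is a circulation problem in which rail 0 is a single node, each transfer is an arc between two rails, and the product balances are series arcs.

By linear programming duality, the convex conjugate $\Phi_b^*$ is, up to the sign of its argument, the minimum of $\sum_{e\ne b}f_e^*(\tau_e)$ over potentials with $\tau_b$ prescribed. Read the potentials as $(h_i^1,-h_i^2)$, as in §A.3. Transfer arcs then carry inventory costs, and series arcs carry primitive production costs.

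Fix sales at zero, and leave production free in period 1 and in one added final period. This is an instance of $\mathcal R_h$ in which the varied activity is $h_1^K$. Each of the conjugate costs has at most two pieces. Finally, $\Phi_b^*$ has a linear piece for every breakpoint of $\Phi_b$, and there are $\Omega(n^3)$ of these. ∎

**Proof of Theorem 5.** Use Lemma 5 with $t=1$ and balances $h^1,h^2,h^3$. Fix all sales, and all activities of any further products, at zero. In each period, also fix at zero the production of the product that is not involved in the transfer.

The balances must sum to zero. We can enforce this by $p_i^K=0$ for all $i$, which gives an instance of $\mathcal R_p$, or by $h_i^K=0$ for all $i$, which gives an instance of $\mathcal R_h$. Exchanging production with negative sales gives $\mathcal R_s$. Add idle periods and translate as before. ∎
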